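# What Independence Is Worth in Non-Gaussian Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Gaussian Component Analysis (NGCA) looks for a low-dimensional signal in independent Gaussian noise. We determine the statistical cost of letting the signal depend on the noise in an arbitrary way. Consider a one-dimensional signal in $\mathbb R^d$, and data whose cumulant tensor of order $k\ge3$ has norm bounded below. There are then at most $k$ possible signal directions, and the minimax error for listing them from $n$ observations is of order

$$\min\Big\{1,\ \frac{d^{k/2}}{n}+\Big(\frac dn\Big)^{1/(2k)}\Big\}.$$

Thus the parametric rate is lost. Moreover, the sample size $d^{k/2}$, which under independence is a conjectured computational barrier, becomes necessary for every estimator. It is also sufficient in polynomial time: for a signal of any fixed dimension, a PCA of NGCA vectors approximately encloses the signal in a subspace whose dimension does not depend on $d$.

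*Key words.* Non-Gaussian components, dimension reduction, minimax rates.

## 1 Introduction

### 1.1 Setting and question

Let $X_1,\dots,X_n$ be independent observations of a vector in $\mathbb R^d$ that is the sum of a low-dimensional signal and a Gaussian noise of comparable size. Blanchard et al. [2006] introduced NGCA to recover the signal. They specify their target by elimination: a subspace on which the data are Gaussian is declared uninteresting, and its complement is kept.

This principle does not mention independence between signal and noise. Their formal model adds that assumption, and both their key identity and their parametric rate rely on it. It fails, for instance, when one measured variable is a nonlinear function of the others. We ask how many observations the assumption is worth.

The independent model is well understood. Polynomial-time guarantees were given by Tan and Vershynin [2018] and Goyal and Shetty [2019]. Suppose a one-dimensional signal first differs from a Gaussian in its $k$-th moment. Exhaustive search then needs of order $d$ observations, while spectral methods need about $d^{k/2}$ [Mao and Wein, 2021, Dudeja and Hsu, 2024]. Lower bounds for restricted algorithms suggest that this gap cannot be closed [Diakonikolas et al., 2017, Dudeja and Hsu, 2024]. Independent component analysis behaves similarly [Auddy and Yuan, 2023].

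Without independence, Manjunath and Parthasarathy [2012] showed that a non-Gaussian law has Gaussian marginals on only finitely many hyperplanes. The closest statistical work is that of Király et al. [2012], who find a subspace on which several laws agree by treating cumulants as polynomials that vanish on it. We use the same viewpoint. Neither work gives minimax rates or the dependence of the sample size on $d$.

### 1.2 Presentation of the results

For a one-dimensional signal of fixed strength, the answer is as follows. The right column is proved here, with no logarithmic factors.

| | Independent signal | Arbitrary dependence |
|---|---|---|
| Sample size, any estimator | $d$ | $d^{k/2}$ |
| Sample size, polynomial time | $d^{k/2}$ (necessity conjectured) | $d^{k/2}$ |
| Error for large $n$ | $(d/n)^{1/2}$ | $(d/n)^{1/(2k)}$ |

Our starting point is that NGCA vectors no longer lie in the signal space, but their principal directions still approximately contain it. To estimate these directions we unfold a tensor and omit diagonal terms, as is done in tensor PCA and index models [Montanari and Richard, 2014, Damian et al., 2025, Joshi et al., 2025]. We then refine them by rescaling the data, an idea related to the structural adaptation of Hristache et al. [2001].

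Section 2 gives the model and the population results. Section 3 describes the procedures and their error bounds, and Section 4 gives the matching lower bound. Proofs are in the Appendix.

## 2 Theoretical framework

### 2.1 Motivation

Let $\phi$ denote the standard normal density. For whitened data and an independent signal, the NGCA vector $\beta(h)=\mathbb E[Xh(X)-\nabla h(X)]$ belongs to the signal space. Two examples show what changes under dependence.

First take the density $\phi(x)\{1+\tanh(x_1)\tanh(x_2x_3+x_4x_5)\}$. The coordinates other than $x_1$ are jointly Gaussian, so the signal lies along $e_1$. Yet for $h(x)=x_1x_3$, the vector $\beta(h)$ is a nonzero multiple of $e_2$.

Next take $\phi(x)\{1+\sin k\varphi\}$, where $\varphi$ is the polar angle of $(x_1,x_2)$. Its first non-Gaussian moment has order $k$. The perturbation changes sign under $k$ different reflections, so the marginal on each of the $k$ mirror hyperplanes is Gaussian. An estimator must therefore be allowed to return $k$ directions.

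### 2.2 Main model

Fix $k\ge3$, $m\ge1$ and $B\ge4$. We assume

$$X=S+N,\qquad S\in E,\quad \dim E\le m,\qquad N\ \text{Gaussian}, \tag{1}$$

with **no assumption on the joint law of $S$ and $N$**. Equivalently, the orthogonal projection $\Pi_{E^\perp}X$ is Gaussian. We call any such $E$ a *signal space*. The mean and covariance $\Gamma$ of $N$ are unknown, and we fix the scale by requiring

$$\Gamma\preceq I_d,\qquad \mathbb E\exp(\|S\|/B)\le2. \tag{2}$$

Empirical whitening reduces a general covariance to this case (Appendix B.3). Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $k,m,B$.

We write $|T|$ for the Frobenius norm of a tensor or matrix, and $\|A\|$ for the operator norm. Put $T\circ A=T(A\cdot,\dots,A\cdot)$. Errors are measured by

$$\operatorname{dist}(E,V)=\|\Pi_{V^\perp}\Pi_E\|,$$

where a vector stands for the line it spans. For unit vectors, $\operatorname{dist}(u,v)=\|uu^\top-vv^\top\|$ is the sine of their angle.

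Let $\kappa_j$ be the cumulant tensor of $X$ of order $j$. By (1), $\kappa_j\circ\Pi_{E^\perp}=0$ for $j\ge3$. Define the strength of $E$ by

$$\lambda(E)^2=\min_{v\in E,\ \|v\|=1}\ \sum_{j=3}^k|\kappa_j\circ\Pi_{E^\perp+\mathbb Rv}|^2 .$$

It is positive when cumulants up to order $k$ show that no direction can be removed from $E$. We denote by $\mathcal P(\lambda)$ the class of laws satisfying (1) and (2) with $E=\mathbb Rv$ and $|\kappa_k|\ge\lambda$.

### 2.3 Key results

Define positive semidefinite matrices by

$$u^\top M_ju=|\kappa_j(u,\cdot)|^2,\qquad M=\sum_{j=3}^kM_j .$$

Up to a constant, $M_j$ is the second moment matrix of the vector $\kappa_j(\cdot,\omega,\dots,\omega)$, where $\omega$ is standard complex Gaussian. For centered whitened data, real unit $\omega$ and $j=3,4$, this vector is exactly $\beta(h)$ with $h(x)=\langle\omega,x\rangle^{j-1}$. Diagonalizing $M$ is thus a version of the PCA step of NGCA.

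**Proposition 2.1** *Under (1) and (2), $\operatorname{tr}M\le C$, and every unit vector $u$ satisfies*

$$u^\top Mu\ge k^{-2}\lambda(E)^2\|\Pi_Eu\|^{2k}.$$

*Consequently, if $\widehat V$ is spanned by the leading $\min(r,d)$ eigenvectors of a symmetric matrix $\widehat M$, then*

$$\lambda(E)^2\operatorname{dist}(E,\widehat V)^{2k}\le k^2\Big(\frac{\operatorname{tr}M}{r}+2\|\widehat M-M\|\Big). \tag{3}$$

*The same holds if the sums defining $M$ and $\lambda(E)$ are both restricted to $j=k$.*

If $\mathbb Rv$ is a signal space, then $\langle v,\xi\rangle$ divides the polynomial $\kappa_k(\xi,\dots,\xi)$. So there are at most $k$ signal lines when $\kappa_k\neq0$. We need a stable version of this fact that does not involve the dimension. For a unit vector $u$ and $0\le\varepsilon\le1$, let

$$D_{u,\varepsilon}=I-(1-\varepsilon)uu^\top .$$

**Proposition 2.2** *There is $\delta=\delta(k)\in(0,1]$ with the following property. Let $T\ne0$ be a symmetric tensor of order between $1$ and $k$, and let $0<\varepsilon\le1$. If the unit vectors $u_0,\dots,u_k$ have mutual distances at least $\varepsilon/2$, then for some $a$,*

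$$|T\circ D_{u_a,0}|^2>\delta\,|T\circ D_{u_a,\varepsilon}|^2 .$$

## 3 Procedure

### 3.1 Estimating the principal directions

Fix $3\le j\le k$ and put $\zeta=e^{2\pi\mathrm i/j}$. From $j$ observations form

$$W=\zeta X_1+\zeta^2X_2+\dots+\zeta^jX_j .$$

The cumulant of order $l$ of $\xi^\top W$ is that of $\xi^\top X$ multiplied by $\sum_a\zeta^{al}$, and this sum vanishes for $1\le l<j$. Hence $\mathbb EW^{\otimes j}=j\kappa_j$, a formula due to Good [1975].

Split the sample to obtain independent copies $W_i,W_i'$ for $i\le n'=\lfloor n/(2j)\rfloor$. Let $\widehat M_j$ be the symmetrized real part of

$$\frac1{(jn')^2}\sum_{i,l\le n'}(W_l'^*W_i)^{j-1}\,W_iW_l'^*,$$

and put $\widehat M=\sum_j\widehat M_j$. For $n\ge d$ this takes $O(n^2d)$ operations.

**Proposition 3.1** *Under (1) and (2), if $n\ge2kd^{3/2}$, then*

$$\mathbb E\|\widehat M_j-M_j\|+\mathbb E|\operatorname{tr}(\widehat M_j-M_j)|\le C\Big(|\kappa_j|\sqrt{\frac dn}+\frac{d^{j/2}}n\Big).$$

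### 3.2 Full procedure for a one-dimensional signal

Suppose $u$ is within $2\varepsilon$ of the signal direction. Shrinking the data along $u$ by the factor $2\varepsilon$ preserves (1) and (2) and magnifies the remaining angle. A PCA of constant accuracy on the shrunken data then improves the estimate. Proposition 2.2 keeps the number of candidates bounded.

Choose $\gamma>0$ with $16^k(24\gamma)^2\le\delta/8$, and put $r=\lceil3k^2\gamma^{-2k}\rceil$.

> **Input:** the sample and a number of rounds $t_*$.
>
> Start with a list containing one arbitrary unit vector. For $t=1,\dots,t_*$, put $\varepsilon=2^{-t}$, take two fresh batches of size $n_t=\lfloor2^{t-t_*-2}n\rfloor$, and do the following.
>
> **PCA step.** For each $u$ in the list, compute $\widehat M_k$ from the first batch multiplied by $D_{u,2\varepsilon}$. Let $V_u$ be the span of its leading $\min(r,d)$ eigenvectors.
>
> **Pull back.** For each $z\ne0$ in a minimal $\gamma$-net of the ball of radius 2 in $V_u$, form a unit candidate $w\propto D_{u,2\varepsilon}^{-1}z$.
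>
> **Thresholding.** Let $\hat s(w,\eta)$ be the trace of $\widehat M_k$ computed from the second batch multiplied by $D_{w,\eta}$. Retain $w$ if $\hat s(w,0)\le\frac\delta2\hat s(w,\varepsilon)$.
>
> **Pruning.** The new list is a maximal $\varepsilon/2$-separated set of retained candidates, truncated to $k$ elements if necessary.
>
> **Output:** the last list.

### 3.3 Bounds on the estimation error

We begin with a single PCA, for a signal of any dimension.

**Theorem 3.2** *Assume (1), (2), $\lambda(E)>0$ and $n\ge2kd^{3/2}$. For any $r\le d$, the span $\widehat V$ of the leading $r$ eigenvectors of $\widehat M$ satisfies*

$$\mathbb E\operatorname{dist}(E,\widehat V)^{2k}\le\frac C{\lambda(E)^2}\Big(\frac1r+\sqrt{\frac dn}+\frac{d^{k/2}}n\Big).$$

For a one-dimensional signal, the error of a list is the distance from $v$ to its nearest element.

**Theorem 3.3** *For a suitable $t_*=t_*(n,d,\lambda)$, the procedure of Section 3.2 uses $O(n^2d)$ operations and returns at most $k$ directions. Under every law in $\mathcal P(\lambda)$, with probability at least $9/10$, its error is at most*

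$$C\Big(\frac{d^{k/2}}{n\lambda^2}\Big)^{1/(2k)}.$$

A smaller error is possible if computation is unrestricted.

**Theorem 3.4** *There is an estimator returning at most $k$ directions whose error, under every law in $\mathcal P(\lambda)$ and with probability at least $9/10$, is at most $C_\lambda\varepsilon_*$. Here $C_\lambda$ depends only on $k,B,\lambda$, and*

$$\varepsilon_*=\frac{d^{k/2}}n+\Big(\frac dn\Big)^{1/(2k)}.$$

**Comments.**

1. For fixed strength and any fixed accuracy, Theorems 3.2 and 3.3 require $O(d^{k/2})$ observations. In Theorem 3.2 the required $r$ does not depend on $d$.
2. The dependence between signal and noise is never estimated accurately. It contributes of order $d^{k-1}$ free parameters to $\kappa_k$, far more than this number of observations.
3. The cumulants of orders $3,\dots,k-1$ need not vanish.

## 4 Limits of any procedure

The lower bound holds even if the mean and covariance are known and the estimator may return a subspace of dimension proportional to $d$.

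**Theorem 4.1** *There are $c,d_0>0$ depending only on $k$ such that the following holds for $d\ge d_0$, $0<\lambda\le c$ and all $n$. For every estimated subspace $\widehat V$ of dimension at most $cd$, there is a law in $\mathcal P(\lambda)$ under which, with probability at least $1/2$,*

$$\operatorname{dist}(v,\widehat V)\ge c\min\Big\{1,\ \frac{d^{k/2}}{n\lambda^2}+\Big(\frac d{n\lambda^2}\Big)^{1/(2k)}\Big\}.$$

*This law has density between $\phi/2$ and $3\phi/2$, and its moments of order less than $k$ are those of $\phi$.*

Applying this to the span of a list gives the main result.

**Corollary 4.2** *Fix $0<\lambda\le c$. For all sufficiently large $d$ and all $n$, the smallest error that a list of $k$ directions can guarantee over $\mathcal P(\lambda)$ with probability $9/10$ is of order $\min(1,\varepsilon_*)$. For any sufficiently small fixed error, the required sample size is of order $d^{k/2}$, with or without a restriction to polynomial time.*

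**Comments.**

1. The term $d^{k/2}/n$ comes from a signal coupled to the noise through an unknown polynomial of degree $k-1$. It parallels the rate for singular vectors of a very unbalanced matrix [Cai and Zhang, 2018].
2. The term $(d/n)^{1/(2k)}$ comes from laws close to the independent model. An independent signal is a $k$-fold factor of $\kappa_k$, and a perturbation of size $\tau^k$ moves such a factor by $\tau$. Coalescing components slow the estimation of mixtures for a similar reason [Heinrich and Kahn, 2018].
3. The gap between Theorems 3.3 and 3.4 is tied to the classical hardness conjecture. Appendix A.7 gives a reduction: improving Theorem 3.3 by a power of $d$ in polynomial time would solve independent NGCA problems, with $k$-th cumulant of size $\mu$, from polynomially fewer than $d^{k/2}/\mu^2$ observations. This is believed to be impossible [Dudeja and Hsu, 2024].

## 5 Conclusion

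Independence between signal and noise has two statistical effects. It lowers the necessary sample size from $d^{k/2}$ to $d$, a gain that no known efficient method achieves for general signals. It also improves the rate from $n^{-1/(2k)}$ to $n^{-1/2}$. The PCA step of NGCA remains valid without it, provided some additional principal directions are kept.

We have determined the exact rate only for $m=1$. For larger $m$ we obtain the optimal order of the sample size, and the rate remains open. The procedure of Section 3.2 has large constants and has not been tested numerically.

## A Proofs of the main results

The auxiliary facts (F1)–(F3) and Lemmas B.1 and B.2 are in Appendix B.

### A.1 Proof of Proposition 2.1

Good's formula and Lemma B.1 give $|\langle H,\kappa_j\rangle|\le C|H|$ for every $H$. Hence $\operatorname{tr}M=\sum_j|\kappa_j|^2\le C$.

Assume $\rho=\|\Pi_Eu\|>0$. Write $u=\rho v+u'$, where $v\in E$ is a unit vector and $u'\perp E$. On $F=E^\perp+\mathbb Rv$, the map $Q=I-uv^\top/\rho$ fixes $E^\perp$ and sends $v$ to $-u'/\rho$. It therefore maps $F$ into $E^\perp$ and has norm at most $1/\rho$.

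Since $\kappa_j\circ Q=0$ on $F$, replacing the arguments one at a time gives, for $x_1,\dots,x_j\in F$,

$$\kappa_j(x_1,\dots,x_j)=\sum_{a=1}^j\frac{\langle v,x_a\rangle}\rho\,\kappa_j(Qx_1,\dots,Qx_{a-1},u,x_{a+1},\dots,x_j).$$

Thus $|\kappa_j\circ\Pi_F|\le j\rho^{-j}|\kappa_j(u,\cdot)|$. Squaring and summing over $j$ proves the lower bound on $u^\top Mu$.

For a unit vector $u\perp\widehat V$, Weyl's inequality gives $u^\top Mu\le\operatorname{tr}M/r+2\|\widehat M-M\|$. The maximum of $\|\Pi_Eu\|$ over these vectors is $\operatorname{dist}(E,\widehat V)$, which proves (3). ∎

### A.2 Proof of Proposition 2.2

We restrict $T$ to a random complex line. Let $\xi,\eta$ be independent standard circular complex Gaussian vectors, and put

$$p(z)=T(\xi+z\eta,\dots,\xi+z\eta),\qquad \xi_a=u_a^\top\xi,\quad\eta_a=u_a^\top\eta,\quad z_a=-\xi_a/\eta_a .$$

Fix $a$ and $t\in\{0,\varepsilon\}$. Conditionally on $(\xi_a,\eta_a)$,

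$$\xi+(z_a+t)\eta=t\eta_au_a+\sigma y,\qquad\sigma^2=1+|z_a+t|^2,$$

where $y$ is standard circular Gaussian on the complexification of $u_a^\perp$. Let $T_l$ be the restriction of $T(u_a^{\otimes l},\cdot)$ to $u_a^\perp$, and let $j$ be the order of $T$. Homogeneous polynomials in $y$ of different degrees are orthogonal, so

$$\mathbb E\big[|p(z_a+t)|^2\mid\xi_a,\eta_a\big]=\sum_l\binom jl^2(j-l)!\,|t\eta_a|^{2l}\sigma^{2(j-l)}|T_l|^2 .$$

On the other hand, $|T\circ D_{u_a,t}|^2=\sum_l\binom jlt^{2l}|T_l|^2$. The two sums are comparable when $|\xi_a|$, $|\eta_a|$ and $1/|\eta_a|$ are bounded by a constant.

Also, $z_a-z_b=(\xi_b\eta_a-\xi_a\eta_b)/(\eta_a\eta_b)$. The numerator is distributed as $\operatorname{dist}(u_a,u_b)$ times the determinant of a standard complex Gaussian $2\times2$ matrix.

Use Markov's inequality, (F3) applied to $|p(z_a+\varepsilon)|^2$, and a union bound. For constants depending only on $k$, the following hold simultaneously for all $a\ne b$ with positive probability:

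$$|p(z_a)|\le C|T\circ D_{u_a,0}|,\qquad|p(z_a+\varepsilon)|\ge c|T\circ D_{u_a,\varepsilon}|>0,\qquad|z_a-z_b|\ge2c\varepsilon .$$

Fix such an outcome. The polynomial $p$ has at most $k$ roots, so one of the $k+1$ disjoint discs $\{|z-z_a|<c\varepsilon\}$ contains none. Factoring $p$ gives $|p(z_a+\varepsilon)|\le(1+1/c)^k|p(z_a)|$ for this $a$, and the claim follows. ∎

### A.3 Proof of Proposition 3.1

Write $W=\widetilde S+Z$ according to (1). Then $\widetilde S$ lies in the complexification of $E$, and $Z$ is centered complex Gaussian with $\mathbb EZZ^\top=0$ and $\mathbb EZZ^*=j\Gamma$.

View tensors as $d\times d^{j-1}$ matrices. Put $G=(jn')^{-1}\sum_iW_i^{\otimes j}-\kappa_j$, and define $G'$ in the same way from the $W_i'$. It suffices to bound the norm and trace of

$$G\kappa_j^*+\kappa_jG'^*+GG'^*.$$

Split $G=G_Z+G_S$, where $G_Z=(jn')^{-1}\sum_iZ_i^{\otimes j}$. Both parts are centered. By Lemma B.1, each $G_\bullet\in\{G,G_Z,G_S\}$ satisfies $\mathbb E|\langle H,G_\bullet\rangle|^2\le C|H|^2/n$ for every fixed $H$. In particular $\mathbb E|G|^2\le Cd^j/n$, and the trace bound follows by conditioning. Applying the same inequality to each entry of $HG_\bullet^*$ gives

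$$\mathbb E|HG_\bullet^*|^2\le C|H|^2d/n. \tag{4}$$

This bounds the two linear terms.

**Terms involving the signal.** The tensor $G_S$ is orthogonal to $(E^\perp)^{\otimes j}$, so it lies in a fixed space of dimension at most $jmd^{j-1}$. Hence $\mathbb E|G_S|^2\le Cd^{j-1}/n$. By (4) and independence of the two halves, $G_SG'^*$ and $G_ZG_S'^*$ have expected Frobenius norm at most $Cd^{j/2}/n$.

**The Gaussian term.** Write $Z=(U+V)/\sqrt2$, where $U,V$ are independent copies of $Z$. The vector $U-V$ is circular and independent of $Z$, so

$$\mathbb E[U\otimes V^{\otimes(j-1)}\mid Z]=2^{-j/2}Z^{\otimes j}.$$

Let $\mathbf U,\mathbf U'$ have columns $U_i,U_l'$, and put $K_{il}=(V_l'^*V_i)^{j-1}$. Jensen's inequality and two applications of (F1) give

$$\mathbb E\|G_ZG_Z'^*\|\le\frac C{n^2}\mathbb E\|\mathbf UK\mathbf U'^*\|\le\frac C{n^2}\big(\sqrt d\,\mathbb E|K|+d\,\mathbb E\|K\|\big). \tag{5}$$

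Since $(\mathbb E|K_{il}|^8)^{1/4}\le Cd^{j-1}$, we have $\mathbb E|K|\le Cnd^{(j-1)/2}$.

To bound $\|K\|$ we use (F2) twice. Each time we bound $\mathbb E\max_i\|x_i\|^2$ by $(n\mathbb E\|x_1\|^8)^{1/4}$ and use $n^{1/4}\log n\le Cn^{1/3}$. Let $\Phi$ have columns $V_l'^{\otimes(j-1)}$. These have covariance of bounded norm by Lemma B.1, so

$$\mathbb E\|\Phi\|^2\le C(n+n^{1/3}d^{j-1}).$$

Given $\Phi$, the rows of $K$ are independent, with covariance of norm at most $C\|\Phi\|^2$. Therefore

$$\mathbb E\|K\|^2\le C(n^2+n^{4/3}d^{j-1})\le Cn^2d^{j-2},$$

because $n\ge d^{3/2}$. Substituting in (5) gives $Cd^{j/2}/n$. ∎

### A.4 Proof of Theorem 3.2

Take expectations in (3), and use Proposition 3.1 and $\operatorname{tr}M\le C$. ∎

### A.5 Proof of Theorem 3.3

Put $s(u,\varepsilon)=|\kappa_k\circ D_{u,\varepsilon}|^2$. This is a polynomial in $\varepsilon^2$ with nonnegative coefficients. It satisfies $s(u,\varepsilon)\ge\lambda^2\varepsilon^{2k}$ and $s(v,0)=0$. If $\operatorname{dist}(u,w)\le\varepsilon$, then $\|D_{w,\varepsilon}^{-1}D_{u,\varepsilon}\|\le2$, and hence

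$$s(u,\varepsilon)\le4^ks(w,\varepsilon). \tag{6}$$

Let $t_*$ be the largest integer with $d^{k/2}2^{2kt_*}\le c_0n\lambda^2$, for a small constant $c_0$. If $t_*<1$, the claim is trivial. Otherwise $n_t\ge2kd^{3/2}$, since $\lambda\le C$, and

$$x_t:=\frac{d^{k/2}2^{2kt}}{n_t\lambda^2}\le Cc_02^{t-t_*}.$$

We show that after round $t$ the list has an element within $2^{-t}$ of $v$. This holds for $t=0$. Suppose that at the start of round $t$ it contains $u$ with $\operatorname{dist}(u,v)\le2\varepsilon$.

By Proposition 3.1 and Markov's inequality, the following hold except with probability $C\sqrt{x_t}$:

- The matrix computed for $u$ has error at most $s(u,2\varepsilon)/r$.
- For each of the boundedly many candidates $w$, both $\hat s(w,0)$ and $\hat s(w,\varepsilon)$ have error at most $\delta s(w,\varepsilon)/8$.

These failure probabilities sum to at most $1/10$ if $c_0$ is small.

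**A good candidate exists.** Put $D=D_{u,2\varepsilon}$. The rescaled signal lies along $z_*=Dv/(2\varepsilon)$, and $\|z_*\|\le\sqrt2$. By (3), $\operatorname{dist}(z_*,V_u)^{2k}\le3k^2/r\le\gamma^{2k}$. So some net point $z$ satisfies $\|z-z_*\|\le3\gamma$. Now

$$2\varepsilon D^{-1}z=v+\big(uu^\top+2\varepsilon(I-uu^\top)\big)(z-z_*).$$

This vector has norm at least $1/2$, and its component orthogonal to $v$ has norm at most $12\gamma\varepsilon$. The resulting candidate $w$ is within $24\gamma\varepsilon$ of $v$.

**It is retained.** By (6),

$$s(w,0)\le s(w,24\gamma\varepsilon)\le4^k(24\gamma)^2s(v,\varepsilon)\le16^k(24\gamma)^2s(w,\varepsilon)\le\tfrac\delta8s(w,\varepsilon).$$

Hence $\hat s(w,0)\le\frac\delta4s(w,\varepsilon)\le\frac\delta2\hat s(w,\varepsilon)$.

**Pruning keeps a nearby candidate.** Every retained $w'$ satisfies $s(w',0)\le\delta s(w',\varepsilon)$. By Proposition 2.2, a separated set of them has at most $k$ elements, so no truncation occurs. By maximality, the new list has an element within $\varepsilon/2+24\gamma\varepsilon\le\varepsilon$ of $v$.

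Round $t$ costs $O(n_t^2d+d^3)=O(n_t^2d)$ operations, which gives the stated total. ∎

### A.6 Proof of Theorem 3.4

Here constants may also depend on $\lambda$, and we write $\kappa=\kappa_k$. We may assume $n\ge C_0d^{k/2}$ with $C_0$ large.

Let $\mathcal N$ be a $1/(4k)$-net of the unit sphere, of size at most $e^{Cd}$. The norm of a multilinear map with at most $2k$ arguments is at most twice its maximum over $\mathcal N$.

**The estimator.** From half of the data, compute the average $\hat\kappa$ of the tensors $\operatorname{Re}W_i^{\otimes k}/k$. For $1\le j\le k$ and $w_1,\dots,w_j\in\mathcal N$, put $\hat q=\hat\kappa(w_1,\dots,w_j,\cdot)$. When $\hat q\neq0$, form the test tensors

$$H=\xi_1\otimes\dots\otimes\xi_j\otimes(A_1\otimes\dots\otimes A_{k-j})\,\hat q/|\hat q|. \tag{7}$$

Here each $A_l$ is either $I$ or $a_lb_l^\top$, and all $\xi_l,a_l,b_l$ range over $\mathcal N$. There are at most $e^{Cd}$ such tensors, each of norm at most 1.

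On the other half, $\operatorname{Re}\langle H,W^{\otimes k}\rangle/k$ has mean $\langle H,\kappa\rangle$ and bounded variance. Estimate each mean by the median of $Cd$ block averages. By the Chebyshev and Hoeffding inequalities, all the estimates are within $C_1\sqrt{d/n}$ of their targets with probability at least $0.99$.

Call a unit vector $u$ *feasible* if some symmetric tensor $\kappa^u$ vanishing on $u^\perp$ matches all the estimates to within $C_1\sqrt{d/n}$. The estimator returns a maximal $C_2\varepsilon_*$-separated set of feasible vectors, truncated to $k$ elements.

On the above event $v$ is feasible. Moreover, every feasible $u$ satisfies

$$|\langle H,\kappa-\kappa^u\rangle|\le4C_1\sqrt{d/n} \tag{8}$$

for all tensors (7), now with arbitrary unit vectors $\xi_l,a_l,b_l$. It remains to show that $k+1$ feasible vectors cannot be $C_2\varepsilon_*$-separated.

**Choice of a contraction.** Let $\nu_j$ be the maximum of $|\kappa(w_1,\dots,w_j,\cdot)|$ over unit vectors, and put $\nu_{k+1}=0$. Since $\kappa$ vanishes on $v^\perp$, we have $\nu_1^2\ge|\kappa(v,\cdot)|^2\ge\lambda^2/k$.

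Let $j\ge1$ be the first index with $\nu_{j+1}\le\nu_j/(4k+4)$. Then $\nu_j\ge c$. Choose $w_1,\dots,w_j\in\mathcal N$ such that $q=\kappa(w_1,\dots,w_j,\cdot)$ has norm at least $\nu_j/2$. These choices do not depend on the data.

Let $P=I-\sum_ie_ie_i^\top$, where the $e_i$ are at most $k+1$ orthonormal vectors. Then

$$|q|^2-|q\circ P|^2\le k(k+1)\nu_{j+1}^2\le|q|^2/4 .$$

Also, $P^{\otimes(k-j)}$ is a signed sum of boundedly many products $A_1\otimes\dots\otimes A_{k-j}$. Apply Lemma B.2 to $w_1\otimes\dots\otimes w_j\otimes q$, and Lemma B.1 to the entries of $\hat q-q$. For $C_0$ large, with probability at least $0.98$,

$$\langle q,\hat q\circ P\rangle\ge|q|^2/2\quad\text{for all such }P,\qquad|\hat q|^2\le C(1+d^{k-j}/n). \tag{9}$$

**Separated feasible vectors.** Suppose $u_0,\dots,u_k$ are feasible, with mutual distances at least $\varepsilon$. Let $P$ project onto the orthogonal complement of their span. Consider the symmetric tensor of order $j$

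$$R=\kappa(\cdot,\dots,\cdot,\hat q\circ P),$$

restricted to the span of $u_0,\dots,u_k,w_1,\dots,w_j$. This space has dimension at most $2k+1$. By (9), $|R|\ge R(w_1,\dots,w_j)\ge c$.

If $\xi_1,\dots,\xi_j\perp u_a$, then $\kappa^{u_a}(\xi_1,\dots,\xi_j,\hat q\circ P)=0$. So (8) gives $|R\circ D_{u_a,0}|^2\le C|\hat q|^2d/n$ for every $a$. Since $|R\circ D_{u_a,\varepsilon}|\ge\varepsilon^j|R|$, Proposition 2.2 yields

$$\varepsilon^{2j}\le C\Big(\frac dn+\frac{d^{k-j+1}}{n^2}\Big).$$

As $\varepsilon_*\le1$, the first term in parentheses is at most $\varepsilon_*^{2j}$. The second is at most $\varepsilon_*^{2j}$ for $j=1$ and for $j=k$. Both sides of this comparison are geometric in $j$, so it holds for all intermediate $j$. Thus $\varepsilon\le C\varepsilon_*$, and any $C_2>C$ will do. ∎

### A.7 Proof of Theorem 4.1

**Construction.** Put $p=\lfloor(d-1)/k\rfloor$. Use coordinates $x_0\in\mathbb R$ and $x,y_1,\dots,y_{k-1}\in\mathbb R^p$. Any remaining coordinates are independent standard normal. We treat two cases, $j=1$ and $j=k$.

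Fix a nonzero smooth function $\psi\ge0$ with compact support in $\mathbb R$. Let $g$ be the multiple of $\psi^{(j)}/\phi$ with supremum norm $\theta\le1/4$. Integration by parts shows that $g$ is orthogonal in $L^2(\phi)$ to polynomials of degree less than $j$, and that $|\int t^jg\phi|\ge c\theta$.

For $0<\tau\le1$, let

$$O_\tau g(t)=\int g\big(\tau t+\sqrt{1-\tau^2}\,z\big)\phi(z)\,dz .$$

This operator multiplies the $l$-th Hermite coefficient by $\tau^l$, so $\|O_\tau g\|_{L^2}\le\theta\tau^j$.

If $j=k$, put $b_q=1$. If $j=1$, put $b_q(y)=\tanh q(y_1,\dots,y_{k-1})$, where $q$ is a tensor of unit norm. For a unit vector $u\in\mathbb R^p$, consider the density $L\phi$ with

$$L=1+\big\{g(x_0)-O_\tau g(\langle u,x\rangle)\big\}\,b_q(y)\in[1/2,3/2].$$

**The law belongs to the model.** Let $v\propto e_0-\tau u$, and put $\omega=(\tau x_0+\langle u,x\rangle)/\sqrt{1+\tau^2}$. Under $\phi$, condition on the projection onto $v^\perp$. Both terms in the braces have conditional mean $O_{\tau/\sqrt{1+\tau^2}}\,g(\omega)$. So $L$ has conditional mean 1, and the marginal on $v^\perp$ is standard normal. Condition (2) follows from $L\le3/2$ and $B\ge4$.

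The function $L-1$ is orthogonal to all polynomials of degree less than $k$. For $j=1$ this uses that $b_q$ is odd in each block $y_l$. Hence $\kappa_k$ is the $k$-th moment tensor of $(L-1)\phi$.

For $j=k$, contracting with $e_0^{\otimes k}$ gives $|\kappa_k|\ge c\theta$. For $j=1$, contracting with $e_0\otimes q$ gives $|\kappa_k|\ge c\theta\,\mathbb E_\phi[q(y)\tanh q(y)]$. This expectation is bounded below by the Paley–Zygmund inequality, since $q(y)$ has variance 1 and bounded fourth moment. Taking $\theta=C\lambda$ places the law in $\mathcal P(\lambda)$.

**The information bound.** Draw $u$ and $q$ independently and uniformly from their spheres. Observe that $L$ is the average of the two relative densities

$$L_1=1+2g(x_0)b_q(y),\qquad L_2=1-2O_\tau g(\langle u,x\rangle)b_q(y).$$

Give the estimator $n$ observations from $L_1$ followed by $n$ from $L_2$. It can simulate the original sample from these. The first batch is independent of $u$.

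Let $\bar b_i$ be the conditional mean of $b_q$ given $u$, the first batch, and the first $i-1$ observations of the second. The next observation has conditional relative density $1-2O_\tau g(\langle u,x\rangle)\bar b_i(y)$. Bound its relative entropy with respect to $\phi$ by its $\chi^2$-divergence. The chain rule for mutual information gives

$$I(u;\text{data})\le4\theta^2\tau^{2j}\sum_{i=1}^n\mathbb E\|\bar b_i\|_{L^2}^2. \tag{10}$$

For $j=k$, this is $4n\theta^2\tau^{2k}$.

For $j=1$, let $f$ have unit norm in $L^2(\phi)$. The map $q\mapsto\langle b_q,f\rangle$ is odd and 1-Lipschitz on the unit sphere of $\mathbb R^{p^{k-1}}$. Concentration on the sphere gives $\log\mathbb Ee^{t\langle b_q,f\rangle}\le Ct^2/p^{k-1}$. By the variational formula for relative entropy, every law $\pi$ of $q$ satisfies

$$t\langle\mathbb E_\pi b_q,f\rangle\le\mathrm{KL}(\pi\,\|\,\text{uniform})+Ct^2/p^{k-1}.$$

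Optimizing over $t$ and $f$ gives $\|\mathbb E_\pi b_q\|_{L^2}^2\le C\,\mathrm{KL}(\pi\,\|\,\text{uniform})/p^{k-1}$.

Take for $\pi$ the posterior law defining $\bar b_i$. Its expected relative entropy is the information about $q$, given $u$, in at most $2n$ observations. Each observation has divergence at most $4\theta^2$ from $\phi$, so this information is at most $8n\theta^2$. Thus (10) is at most $Cn^2\theta^4\tau^2/p^{k-1}$.

In the two cases choose, respectively,

$$\tau=c_1\min\Big\{1,\frac{d^{k/2}}{n\lambda^2}\Big\}\quad(j=1),\qquad\tau=c_1\min\Big\{1,\Big(\frac d{n\lambda^2}\Big)^{1/(2k)}\Big\}\quad(j=k),$$

with $c_1\le1$. In both cases $I(u;\text{data})\le Cc_1^2p$.

**Conclusion.** If $\operatorname{dist}(v,\widehat V)\le\tau/4$, then $u$ is within distance $1/2$ of the projection of $\widehat V$ onto the $x$-block. For a fixed subspace of dimension at most $p/2$ and $p$ large, a uniform $u$ has this property with probability at most $e^{-cp}$.

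Apply the data-processing inequality to this event, as in Fano's lemma. Its probability under the joint law of $u$ and the data is at most

$$\frac{I(u;\text{data})+\log2}{cp},$$

which is at most $1/2$ for $c_1$ small and $d$ large. Some pair $(u,q)$ therefore has failure probability at least $1/2$. Taking the case with the larger $\tau$ proves the theorem. ∎

**The reduction in Comment 3 of Section 4.** For $j=k$, the law $L_2\phi$ has an independent signal along $u$, with $k$-th cumulant of size $\mu\asymp\lambda\tau^k$. The law $L_1\phi$ is known, so observations from $L_2\phi$ can be mixed with simulated ones to produce $L\phi$. A list with error $o(\tau)$ for $v$, projected onto the $x$-block, has error $o(1)$ for $u$. The bound of Theorem 3.3 is of order $\tau$ exactly when $n\asymp d^{k/2}/\mu^2$.

## B Auxiliary results

### B.1 Standard inequalities

Besides Gaussian hypercontractivity and concentration, we use the following.

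**(F1)** Chevet's inequality [Ledoux and Talagrand, 1991, Ch. 3]. Let $\mathbf G$ be a $d\times n$ standard Gaussian matrix. For a fixed matrix $A$ and $r\ge2$,

$$\mathbb E\|\mathbf GA\|\le C(\sqrt d\,\|A\|+|A|),\qquad\mathbb E\sup_{\|a\|=1}\|\mathbf G^\top a\|_r\le C_r(\sqrt d+n^{1/r}).$$

Up to constants, these extend to independent centered circular complex Gaussian columns with covariance at most $kI$.

**(F2)** [Tropp, 2016]. For independent random vectors $x_i\in\mathbb C^D$,

$$\mathbb E\Big\|\sum_ix_ix_i^*\Big\|\le2\Big\|\sum_i\mathbb Ex_ix_i^*\Big\|+C\log(2D)\,\mathbb E\max_i\|x_i\|^2 .$$

**(F3)** [Carbery and Wright, 2001]. A nonzero real polynomial $R$ of degree at most $l$ in standard Gaussian variables satisfies $\mathbb P(|R|\le t\,\mathbb E|R|)\le Clt^{1/l}$ for $t>0$.

### B.2 Two moment bounds

**Lemma B.1** *Let $W=\widetilde S+Z$ be as in Appendix A.3. For every tensor $H$ of order $l\le k$ and every $p\ge2$, both $\langle H,W^{\otimes l}\rangle$ and $\langle H,Z^{\otimes l}\rangle$ have $L^p$ norm at most $C_p|H|$.*

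**Proof.** Since $\mathbb EZZ^\top=0$, Wick's formula gives $\mathbb E|\langle H,Z^{\otimes l}\rangle|^2\le l!\,k^l|H|^2$. Hypercontractivity gives the higher moments.

Expand $W^{\otimes l}$. By Cauchy–Schwarz, a term with $a$ factors $\widetilde S$ is at most

$$\|\widetilde S\|^a\Big(\sum_I|\langle H_I,Z^{\otimes(l-a)}\rangle|^2\Big)^{1/2}$$

in absolute value, where the $H_I$ are slices of $H$ with $\sum_I|H_I|^2=|H|^2$. The inequalities of Hölder and Minkowski, together with (2), finish the proof. No independence is used. ∎

**Lemma B.2** *Let $n\ge2kd^{k/2}$, let $\hat\kappa$ be as in Appendix A.6, and let $H$ be a fixed real tensor of order $k$. For $l\le k-1$,*

$$\mathbb E\sup\big|\big\langle\hat\kappa-\kappa_k,\ (a_1b_1^\top\otimes\dots\otimes a_lb_l^\top\otimes I^{\otimes(k-l)})H\big\rangle\big|\le Cn^{-1/(6k)}|H|,$$

*where the supremum is over unit vectors. The same holds for any other choice of the $l$ positions.*

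**Proof.** Take $|H|=1$. The case $l=0$ follows from Lemma B.1. For $l\ge1$, restrict the vectors to $\mathcal N$ at the cost of a factor 2. The summands are, up to a constant, the real parts of

$$F_i=\langle Y_i,b_1\otimes\dots\otimes b_l\rangle\prod_{h\le l}a_h^\top W_i,\qquad Y_i=H(\cdot,W_i^{\otimes(k-l)}).$$

Split a vector $F=(F_i)$ at the level $d^{-2/3}\|F\|_{3/2}$. The large entries have $\ell_1$ norm at most $d^{1/3}\|F\|_{3/2}$, and the others have $\ell_2$ norm at most $d^{-1/6}\|F\|_{3/2}$. Symmetrization and Hoeffding's inequality over the $e^{Cd}$ net points therefore bound the required expectation by

$$Cn^{-1}d^{1/3}\,\mathbb E\sup\|F\|_{3/2}.$$

By Hölder's inequality, $\|F\|_{3/2}\le\Lambda^l\max_i|Y_i|$, where $\Lambda=\sup_{\|a\|=1}\|(a^\top W_i)_i\|_{3l/2}$. Lemma B.1 and Minkowski's inequality bound every fixed moment of $|Y_i|$. Hence $\max_i|Y_i|$ has $L^2$ norm at most $Cn^{1/(6k)}$.

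Apply (F1) and Gaussian concentration to the $Z_i$, and (2) to the $\widetilde S_i$. This shows that $\Lambda^l$ has $L^2$ norm at most $C(d^{(k-1)/2}+n^{2/3})$. For $l=1$, first use $\|x\|_{3/2}\le n^{1/6}\|x\|_2$. Since $d\le n^{2/k}$, the total is at most

$$Cn^{1/(6k)}\Big(\frac{d^{k/2-1/6}}n+\Big(\frac dn\Big)^{1/3}\Big)\le Cn^{-1/(6k)}.\qquad∎$$

### B.3 Whitening with the empirical covariance

Let $X$ satisfy (1) and have any invertible covariance $\Sigma$. Put $Y=\Sigma^{-1/2}(X-\mathbb EX)$ and $\mathcal J=\Sigma^{-1/2}E$. In place of (2), assume $\mathbb E\exp(\|\Pi_{\mathcal J}Y\|/B)\le2$.

The projection of $Y$ onto $\mathcal J^\perp$ is standard normal. On a separate batch of size $n\ge d$, its empirical covariance has expected error $O(\sqrt{d/n})$ in operator norm. In a basis adapted to $\mathcal J$, at most $2md$ entries remain, each with mean squared error $O(1/n)$.

Thus, with probability at least $1-C\sqrt{d/n}$, the matrix $A=\frac12\widehat\Sigma^{-1/2}\Sigma^{1/2}$ has all singular values in $[1/4,1]$. The vector $\frac12\widehat\Sigma^{-1/2}X$ is a translate of $AY$, so it satisfies (1) and (2) with signal space $A\mathcal J$. Cumulant norms, strengths and distances change under $A$ by bounded factors. The upper bounds therefore hold on this event for the estimation of $\mathcal J$, with errors measured in whitened coordinates.
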